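\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\chop}{\mathbin{*\!*}}
\newcommand{\pre}{\mathord{\lhd}}
\newcommand{\post}{\mathord{\rhd}}
\newcommand{\any}{\mathsf{any}}
\newcommand{\sfml}[1]{\lceil #1\rceil}
\newcommand{\obs}[2]{\mho\,#1~\mathbf{as}~#2.}
\newcommand{\cat}[3]{\langle\!\langle #1\mid #2\mid #3\rangle\!\rangle}
\newcommand{\op}[1]{\mathsf{#1}}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\qm}{\mathord{?}}

\title{Contexts Make Trace Logic Strictly More Expressive}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A context-aware trace contract describes what happens before and after a
procedure runs, as well as what the procedure does. Its parts are written in a
trace logic that already has conjunction, chop, and least fixed points, so
contexts might be mere notation. We prove that they are not. When pre-traces
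may occur in recursive definitions, they define a property that no formula
without contexts defines, even on traces that repeat a single state. In terms
of formal languages, the grammars with one-sided contexts of Barash and Okhotin
generate a one-letter language that has no conjunctive and no Boolean grammar.
The proof needs no complexity assumption. We add two complementary results.
Over unbounded integers with a bit test, one cannot express without contexts
that every step adheres to one of two given non-nested contracts. And under the
Strong Exponential Time Hypothesis, post-traces cannot be replaced by
pre-traces.
\end{abstract}

\section{Introduction}\label{sec:intro}

Procedure contracts~\cite{Meyer92} divide the verification of a program into
independent tasks. Which programs can be verified in this way depends on what a
contract is able to say. Trace contracts~\cite{BGHS23} replace pre- and
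post-conditions by a fixed-point formula over the execution of a procedure.
H\"ahnle, Kamburjan, and Scaletta~\cite{HKS23} argue that asynchronous programs
need more. Their \emph{context-aware trace contracts} (CATs)
$\cat{\theta_a}{\theta_s}{\theta_c}$ surround the internal behavior $\theta_s$
with a pre-trace $\theta_a$ and a post-trace $\theta_c$.

Contexts clearly let one say more about a single procedure. It is much less
clear whether they let one say more about a \emph{program}. A specification of
the whole program sees the whole trace, and adherence of one call to one CAT
is, in essence, the ordinary formula $\theta_a\chop\theta_s\chop\theta_c$.
There is also a precedent for elimination: past operators add nothing to the
trace properties definable in linear temporal logic~\cite{GPSS80}. If the same
held here, every specification with contexts could be compiled into the plain
trace logic and handed to a calculus for that logic.

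\paragraph{Main Contribution.}
We show that no such compilation exists. We turn pre- and post-traces into
connectives of the logic and construct a formula, with pre-traces under a fixed
point, that is equivalent to no formula without contexts. The formula mentions
neither data nor events. The separation therefore holds for every first-order
vocabulary, and observation quantifiers do not affect it.

This also answers a question about formal grammars. Barash and
Okhotin~\cite{BO14} extended conjunctive grammars by an operator for the left
context of a substring. To our knowledge it has been open since then whether
the operator adds expressive power. It does, already over one letter, and
adding negation to conjunctive grammars does not make up for it.

\paragraph{Setting.}
We consider finite traces and the logic of~\cite{HKS23}. There, a context
occurs only at the top level of a contract. Our main theorem uses more: the
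formula inside a pre-trace refers to pre-traces again. For contracts without
such nesting we give a second separation, which needs unbounded data. Our third
result, that post-traces add power to pre-traces, is conditional on the Strong
Exponential Time Hypothesis (SETH).

\paragraph{Approach.}
On a trace that repeats one state $N$ times, a formula without contexts cannot
distinguish intervals of equal length. It computes a sequence of $N$ values
from a finite set. With pre-traces a formula can label the positions, and so it
has about $N^2$ intervals at its disposal. We use the surplus to diagonalize.

The difficulty is that the surplus is parallel, while the sequence is defined
one value after the other. A pre-trace can feed results back, but only a fixed
number of bits per position, and one formula must defeat opponents of every
size. We thus have to compute $N$ values with $o(N)$ bits of feedback. This is
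possible because a concatenation needs only one split point as a witness. The
witnesses for one value lie at boundedly many scales, so some scale is rarely
needed. We feed back the few values that need it and compute the others without
that scale, which makes the computation shallow.

\paragraph{Summary of Contributions and Structure.}
Sect.~\ref{sec:sota} reviews earlier work and Sect.~\ref{sec:logic} defines the
logic. Sect.~\ref{sec:machines} shows how to program with pre-traces.
Sect.~\ref{sec:main} contains the speed-up and the main separation
(Theorem~\ref{thm:main}). Sect.~\ref{sec:data} treats non-nested contracts over
unbounded data (Theorem~\ref{thm:data}), and Sect.~\ref{sec:post} treats
post-traces under SETH (Theorem~\ref{thm:post}). We conclude in
Sect.~\ref{sec:conc}. All proofs are in the appendix.

\section{State of the Art}\label{sec:sota}

\paragraph{Traces and Contexts.}
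The underlying trace logic is due to Bubel et al.~\cite{BGHS23}. Observation
quantifiers and CATs were added in~\cite{HKS23}, which develops a calculus and
does not compare expressive power formally. Gurov and H\"ahnle~\cite{GH24}
relate a trace logic without contexts to recursive programs.

\paragraph{Grammars and Contexts.}
Over a finite alphabet, least fixed points with union, intersection, and
concatenation are Okhotin's \emph{conjunctive grammars}~\cite{Okh01}.
\emph{Boolean grammars}~\cite{Okh04} add negation; see~\cite{Okh13} for a
survey. Barash and Okhotin introduced one-sided~\cite{BO14} and
two-sided~\cite{BO14b} context operators. The result closest to ours is their
separation for \emph{linear} grammars, in which a concatenation contains at
most one nonterminal~\cite{BO15}. It rests on the fact that linear conjunctive
grammars over one letter generate only regular languages.

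That argument does not extend to general grammars. Je\.z~\cite{Jez08} showed
that one-letter conjunctive languages can be non-regular, and they can encode
computations~\cite{JO10}. The standard way to show that a language is not
conjunctive is to exceed the cost of parsing (see~\cite{Mak22}), but grammars
with contexts can also be parsed in cubic time~\cite{BO14}.

\paragraph{Proof Techniques.}
Okhotin and Reitwie{\ss}ner~\cite{OR12} parse one-letter Boolean grammars in
quasi-linear time, using the online convolution of Fischer and
Stockmeyer~\cite{FS74}. We use their method inside blocks. Omitting one scale
is Valiant's depth reduction~\cite{Val77}. We apply it to the witnesses of
concatenations, because the full dependency graph is too dense. Separating two
models by a speed-up and a diagonal argument follows Paul et al.~\cite{PPST83}.
Our machine model combines the description of runs by context-free
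languages~\cite{BG70} with feedback as in~\cite{BO15}. Circuit evaluation by
conjunctive grammars appears in~\cite{Okh11}. We need a two-dimensional
version, whose circuits are larger than the word that describes them.

\section{A Trace Logic with Contexts}\label{sec:logic}

\subsection{Syntax and Semantics}

A \emph{state} maps program variables to values. All our separations are
witnessed by traces without events, on which the event formulas
of~\cite{HKS23} are false. So we omit events, and a \emph{trace} is a non-empty
finite sequence $\tau=\tau_1\cdots\tau_n$ of states.

\begin{definition}[Syntax]
Let $P$ range over first-order predicates on logical variables $y$, let $x$
range over program variables, and $X$ over recursion variables. Formulas are
\[
\Phi::=\sfml{P}\mid X\mid\Phi\wedge\Phi\mid\Phi\vee\Phi\mid\Phi\cdot\Phi\mid
\Phi\chop\Phi\mid\mu X.\Phi\mid\obs{x}{y}\Phi\mid\pre\Phi\mid\post\Phi\enspace,
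\]
where no recursion variable is free in the scope of $\mho$. A formula is
\emph{plain} if it contains neither the pre-trace operator $\pre$ nor the
post-trace operator $\post$.
\end{definition}

\begin{definition}[Semantics]
Fix a trace $\tau$ of length $n$, a first-order interpretation, and values for
the free variables. A formula denotes a set of intervals $[i,j]$ with
$1\le i\le j\le n$. The symbols $\wedge,\vee,\mu$ denote intersection, union,
and least fixed point. On $[i,j]$,
\begin{itemize}
\item $\sfml{P}$ holds if $i=j$ and $P$ is true;
\item $\Phi\cdot\Psi$ holds if, for some $l$, $\Phi$ holds on $[i,l]$ and
  $\Psi$ on $[l+1,j]$;
\item $\Phi\chop\Psi$ holds if, for some $l$, $\Phi$ holds on $[i,l]$ and
  $\Psi$ on $[l,j]$;
\item $\obs{x}{y}\Phi$ holds if $\Phi$ holds on $[i,j]$ with $y$ set to
  $\tau_i(x)$;
\item $\pre\Phi$ holds if $\Phi$ holds on $[1,i]$, and $\post\Phi$ holds if
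  $\Phi$ holds on $[j,n]$.
\end{itemize}
For closed $\Phi$ we write $\tau\models\Phi$ if $\Phi$ holds on $[1,n]$.
\end{definition}

For plain formulas this is the semantics of~\cite{HKS23}, applied to
$\tau_i\cdots\tau_j$. We write $\top=\sfml{\mathsf{true}}$ for a single
position and $\any=\mu X.(\top\vee\top\cdot X)$ for an arbitrary interval.
Leaving out the events that delimit a call, a CAT becomes the formula
\[
\cat{\theta_a}{\theta_s}{\theta_c}\;=\;\pre\theta_a\wedge\theta_s\wedge\post\theta_c\enspace.
\]

\subsection{Systems of Equations}

\begin{definition}[System]
A \emph{system} over a finite alphabet $\Sigma$ is a finite set of equations
$X=\Phi_X$ with a designated variable. Right-hand sides are built from letters
and variables with $\wedge,\vee,\cdot,\chop,\pre,\post$. A letter holds on the
one-position intervals that carry it. On each word, a system denotes its least
solution. A language $L\subseteq\Sigma^+$ is \emph{conjunctive} if it is
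defined by a system without $\chop,\pre,\post$.
\end{definition}

These are the usual conjunctive languages without the empty word~\cite{Okh13}.
They include all context-free subsets of $\Sigma^+$, which we use freely as
constants in equations.

\begin{lemma}\label{lem:systems}
Let $\Sigma$ be a finite set of states. On $\Sigma^+$, every closed formula is
equivalent to a system with no additional context operators. Conversely, every
system is equivalent to a single $\mu$-term built from its letters and
operators.
\end{lemma}

\begin{example}\label{ex:powers}
Over $\Sigma=\{a\}$ consider
\[
X=a\wedge(\pre a\vee\pre Y)\qquad\qquad Y=X\cdot a\;\vee\;a\cdot Y\cdot a\enspace.
\]
Here $Y$ holds on $[1,i]$ iff $i$ is even and $X$ holds at position $i/2$. So
$X$ marks the positions $1,2,4,8,\dots$ Although all positions carry the same
letter, further equations can use $X$ as if it were a second letter.
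\end{example}

\subsection{Plain Formulas on Constant Traces}

\begin{definition}[Recurrence]
A \emph{recurrence} $\mathcal R=(Q,f,A)$ consists of a finite set $Q$, a
function $f:2^{Q\times Q}\to Q$, and a set $A\subseteq Q$. For $n\ge1$ it
defines
\[
t(n)=f(W(n))\enspace,\qquad W(n)=\{(t(i),t(j))\mid i,j\ge1,\ i+j=n\}\enspace.
\]
We put $S(\mathcal R)=\{n\mid t(n)\in A\}$.
\end{definition}

\begin{lemma}\label{lem:rec}
For every closed plain formula $\Psi$, interpretation, and state $\sigma$,
there is a recurrence $\mathcal R$ with
$S(\mathcal R)=\{n\ge1\mid\sigma^n\models\Psi\}$. The same holds for the set
$\{n\ge1\mid a^n\in L\}$ when $L$ is generated by a Boolean grammar.
\end{lemma}

This is the only property of plain formulas that the main theorem uses.

\section{Computing with Pre-Traces}\label{sec:machines}

\subsection{Log Machines}

We generalize Example~\ref{ex:powers} by labeling position $n$ with the $n$-th
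step of a machine. A pre-trace can test a conjunctive property of all earlier
labels, so the machine gets such a test at the price of one step.

\begin{definition}[Log Machine]
Let $L_0,L_1\subseteq\Delta^+$ be conjunctive languages. A \emph{log machine}
$\mathcal M$ is a deterministic machine without input that runs forever. It has
a finite control, finitely many stacks, and a \emph{log} in $\Delta^*$. Stacks
and log are initially empty. In one step it inspects the tops of its stacks,
pushes or pops at most one symbol on each, and appends at most one letter to
the log. In a \emph{query state} it also learns the $b\in\{0,1\}$ for which the
log is in $L_b$. We require that there is exactly one such $b$ whenever a query
is made. Some control states are \emph{accepting}, and $S(\mathcal M)$ is the
set of $n\ge1$ such that the control state after $n$ steps is accepting.
\end{definition}

Two stacks simulate a tape, so we program log machines like multitape Turing
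machines.

\begin{proposition}\label{prop:log}
For every log machine $\mathcal M$, the language
$\{a^n\mid n\in S(\mathcal M)\}$ is defined by a system that uses only
$\wedge,\vee,\cdot,\pre$. It is also generated by a grammar with left contexts
in the sense of~\cite{BO14}.
\end{proposition}

\subsection{Registers}

Queries can evaluate circuits that are much larger than the log. The machine
first logs a straight-line program, whose instructions we call \emph{rows}.
Then it logs a sequence of \emph{columns}. Every column executes the whole
program, and the result of one row in one column is attached to the interval
between the two. We hide this behind an interface of write-once registers.

\begin{proposition}[Registers]\label{prop:reg}
There are fixed conjunctive languages $L_0,L_1$ with which a log machine can do
the following. It is given numbers $w,D$ and a \textsc{nand} circuit with
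$s\ge w$ gates for a function $F:(\{0,1\}^w)^3\to\{0,1\}^w$.
\begin{description}
\item[Open] a session in $Ds(\log Ds)^{O(1)}$ steps. A new session has only
  register $1$, with value $0^w$ and depth $0$.
\item[Create] the next register $c$ from earlier registers $c',c''$ and a bit
  string $d$ with $|d|\le w$, in $O(|d|+\log c)$ steps. Its value is
  $F(d\,0^{w-|d|},\mathrm{val}(c'),\mathrm{val}(c''))$. Its depth is one more
  than the larger of the depths of $c'$ and $c''$.
\item[Read] the bits of the register just created from left to right, in $O(1)$
  steps per bit, provided that its depth is at most $D$.
\end{description}
\end{proposition}

The machine pays for the circuit $D$ times, however many registers it creates.
It can reset the depth of a value by reading it and passing it as the string
$d$ of a new register, but then it pays for every bit.

\section{Pre-Traces over Constant States}\label{sec:main}

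\subsection{Blocks and Patches}

Let $r$ be large and let $\mathcal R=(Q,f,A)$ be a recurrence with
$|Q|^2\le\log r$. Logarithms are binary. We put
\[
K=2^r,\qquad m=K^{r+1},\qquad B=m^{\kappa},\qquad N=mB,\qquad w=rB\enspace,
\]
where $\kappa\ge1$ is an absolute integer constant, fixed in
Appendix~\ref{app:speed}. Note that $\log N=O(r^2)$. Asymptotic notation refers
to $r\to\infty$ and is uniform in $\mathcal R$. Our goal is to compute $t(N-1)$
in $o(N)$ steps.

For $0\le u<m$, \emph{block} $u$ consists of the numbers $n$ with
$uB\le n<(u+1)B$. Let $t_u$ be the array of their values $t(n)$, indexed by the
\emph{offsets} $0,\dots,B-1$, where $t(0)=\bot\notin Q$. For $n$ in block
$u\ge1$, the contribution of the earlier blocks to $W(n)$ is
\[
E(n)=\{(t(i),t(j))\mid 1\le i,j<uB,\ i+j=n\}\enspace.
\]
Let $E_u$ be the array of these sets. For arrays $X,Y$ and $\delta\in\{0,1\}$,
let $\op{conv}_\delta(X,Y)$ be the array whose entry at offset $k$ is
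$\{(X[i],Y[j])\in Q\times Q\mid i+j=\delta B+k\}$. Then, with entrywise union,
\begin{equation}\label{eq:E}
E_u=\bigcup\{\op{conv}_\delta(t_v,t_{v'})\mid v,v'<u,\ \delta\in\{0,1\},\
v+v'+\delta=u\}\enspace.
\end{equation}
There are at most $2m$ terms. Every other pair in $W(n)$ combines a number from
block $u$ with one from block $0$. Hence $t_0$ and $E_u$ determine $t_u$, and
we write $t_u=\op{solve}(t_0,E_u)$.

\begin{definition}[Patch]
A \emph{patch} lists some offsets, each with a subset of $Q\times Q$. To encode
it, cut the offsets into consecutive groups of $r$. For each group, write every
listed offset, relative to the group, and its set in binary, and then a
separator. Finish with an end marker. Each of the four symbols takes two bits.
\end{definition}

A patch with $k$ entries has $O(B/r+k\log r)$ bits. We use these further
operations:
\begin{itemize}
\item $\op{init}$ returns $t_0$, and $\op{union}$ is the entrywise union of two
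  arrays;
\item $\op{diff}(E,E')$ is the patch of the entries of $E$ that differ from
  those of $E'$;
\item $\op{size}$ returns the length of a patch in binary;
\item $\op{load}$ turns a patch into an array, with $\emptyset$ at the offsets
  not listed;
\item $\op{last}(X)$ tells whether $X[B-1]\in A$.
\end{itemize}
Sets are stored as bit vectors, so $0^w$ is the array of empty sets.

\begin{lemma}\label{lem:ops}
In $Br^{O(1)}$ steps one can construct a circuit for a function $F$ as in
Prop.~\ref{prop:reg} that performs all these operations. Its first argument
contains the name of the operation, $r$, and $\mathcal R$ in $r^{O(1)}$ bits,
followed by the patch in the case of $\op{load}$. Its other two arguments hold
the operands.
\end{lemma}

\subsection{Omitting a Scale}

Evaluating~\eqref{eq:E} block after block needs depth at least $m$, and opening
such a session costs more than $N$ steps. Reading out every block also costs
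too much. We therefore omit some terms of~\eqref{eq:E} and read out only the
resulting errors.

\begin{definition}[Epoch, Level]
Write block numbers in base $K$, with digit positions $0,\dots,r$. The
\emph{epoch} of a block is its digit at position $r$. For $v<u$, let
$\lev(v,u)$ be the highest position at which $v$ and $u$ differ. For
$0\le h<r$, let $E^h_u$ be the union of the terms of~\eqref{eq:E} with
$\lev(v,u)\ne h$ and $\lev(v',u)\ne h$. Let $\mathrm{rk}_h(u)<K^{r-1}$ be the
number obtained from $u$ by deleting the digits at positions $r$ and $h$.
\end{definition}

\begin{lemma}\label{lem:levels}
\begin{enumerate}
\item For each $u\ge1$ and each offset $k$, at most $2|Q|^2$ levels $h$ satisfy
  $E^h_u[k]\ne E_u[k]$.
\item If $v<u$ lie in the same epoch and $\lev(v,u)\ne h$, then
  $\mathrm{rk}_h(v)<\mathrm{rk}_h(u)$.
\end{enumerate}
\end{lemma}

The machine keeps each $t_u$ twice: in a deep \emph{draft} register $Y_u$ and
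in a shallow \emph{final} register $X_u$. It starts with $X_0=Y_0=\op{init}$.
Then it treats the $K$ epochs in order. For each epoch it makes three passes
over the blocks $u\ge1$ of that epoch, in increasing order.
\begin{description}
\item[Draft.] Create a register for $E_u$ by~\eqref{eq:E}, using $X_v$ for
  earlier epochs and $Y_v$ for the current one. Create
  $Y_u=\op{solve}(X_0,E_u)$.
\item[Choose.] For every $h<r$, create $E_u^h$ from the same registers. Create
  and read $\op{size}(\op{diff}(E_u,E^h_u))$. At the end of the pass, fix an
  $h$ for which the sum of these sizes over the epoch is smallest.
\item[Rebuild.] Create $\op{diff}(E_u,E_u^h)$ once more, read it, and
  $\op{load}$ it into a register of depth $1$. Create $E_u^h$ anew, using final
  registers only. Its union with the loaded patch is $E_u$. Apply $\op{solve}$
  to $X_0$ and this union to obtain $X_u$.
\end{description}
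Unions of many terms are formed as balanced trees, and an empty union is
register~$1$. In the end the machine creates and reads $\op{last}(X_{m-1})$.

Later epochs use only the final registers, so the depth of the drafts does not
accumulate. Lemma~\ref{lem:levels} shows that the patches are short and that
the final registers are shallow.

\begin{proposition}[Speed-Up]\label{prop:speed}
Given a sufficiently large $r$ and a recurrence $\mathcal R$ with
$|Q|^2\le\log r$, this procedure decides whether $N-1\in S(\mathcal R)$.
Including the opening of its session, it takes at least $B$ and at most $o(N)$
steps.
\end{proposition}

\subsection{The Separation}

A log machine thus learns the verdict of a recurrence on $N-1$ before it has
itself made $N-1$ steps. It has time to give the opposite verdict.

\begin{theorem}[Pre-Traces Cannot Be Eliminated]\label{thm:main}
\begin{enumerate}
\item There is a closed formula $\Phi$, built from $\top$ and recursion
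  variables with $\wedge,\vee,\cdot,\mu,\pre$, such that for every closed plain
  formula $\Psi$, every interpretation, and every state $\sigma$, the formulas
  $\Phi$ and $\Psi$ disagree on $\sigma^n$ for infinitely many $n$.
\item Some grammar with left contexts generates a language $L\subseteq a^+$
  that no Boolean grammar generates. In particular, grammars with one-sided
  contexts are strictly more expressive than conjunctive grammars.
\end{enumerate}
\end{theorem}

\section{Contracts over Unbounded Data}\label{sec:data}

The formula of Theorem~\ref{thm:main} uses recursion through $\pre$. With
unbounded data, two contracts whose parts are closed plain formulas are enough.
Let values be natural numbers, and let $y'\in y$ mean that bit $y'$ of $y$ is
set.

\begin{example}\label{ex:perm}
Each state names a resource $\mathtt{res}$ and a set of resources
$\mathtt{set}$. We read $\mathtt{set}$ as the permissions granted in that
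state, and in the final state as the resources that are committed. Consider
\begin{align*}
\theta_a&=\any\chop\obs{\mathtt{set}}{y}
  \bigl(\any\chop\obs{\mathtt{res}}{y'}\sfml{y'\in y}\bigr)\\
\theta_c&=\obs{\mathtt{res}}{y'}
  \bigl(\any\chop\obs{\mathtt{set}}{y}\sfml{y'\notin y}\bigr)\\
C&=\cat{\theta_a}{\top}{\any}\;\vee\;\cat{\any}{\top}{\theta_c}\enspace.
\end{align*}
A step adheres to the first contract if its resource has been granted by then.
It adheres to the second if its resource is not committed in the end. The
formula $\Phi_C=\mu X.(C\vee C\cdot X)$ says that every step adheres to one of
them.
\end{example}

\begin{theorem}[Non-Nested Contracts]\label{thm:data}
On traces with values in $\mathbb N$, no plain formula is equivalent to
$\Phi_C$, whatever first-order predicates it uses.
\end{theorem}

A plain formula can carry only boundedly many observed values across a split
point. The proof turns it into a short communication protocol for set
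disjointness, which a theorem of Sherstov~\cite{She16} rules out.

\section{Post-Traces versus Pre-Traces}\label{sec:post}

The post-trace is the most unusual part of a CAT, and one may ask whether
pre-traces can replace it. Without $\post$, the value of a formula on $[i,j]$
depends only on the first $j$ positions. Traces with a long common prefix can
then be evaluated together by fast matrix multiplication. Doing the same for a
suitable formula with $\post$ would refute SETH, the hypothesis that for every
$\varepsilon>0$ there is a $k$ such that $k$-SAT on $\nu$ variables cannot be
decided in time $O(2^{(1-\varepsilon)\nu})$.

\begin{theorem}[Post-Traces]\label{thm:post}
Assume SETH. Over four states, distinguished by the value of one variable,
there is a formula without $\pre$ that is equivalent to no formula without
$\post$. It applies $\post$ only to a closed plain formula.
\end{theorem}

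\section{Conclusion}\label{sec:conc}

As connectives, contexts strictly increase the expressive power of the trace
logic. Recursive pre-traces do so without any data, and over unbounded integers
two non-nested contracts suffice. A verification method for such specifications
cannot, in general, begin by translating them into equivalent plain formulas.
For formal grammars, the context operator of Barash and Okhotin is a proper
extension of conjunctive grammars over every alphabet.

\paragraph{Future Work.}
Our proofs do not cover non-nested contexts over finitely many states:
Theorem~\ref{thm:main} uses unboundedly many rounds of feedback, and
Theorem~\ref{thm:data} uses unbounded values. We also could not remove the
hypothesis from Theorem~\ref{thm:post}. The diagonal argument does not apply
there, because formulas with pre-traces already make use of all intervals.

\appendix

\section{Appendix}

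We repeatedly use Beki\'c's principle~\cite{Bek84}: for monotone operators, a
simultaneous least fixed point can be computed as nested least fixed points,
and conversely.

\subsection{Proof of Lemma~\ref{lem:systems}}

Working from the outside in, replace $\obs{x}{y}\Phi$ by
\[
\bigvee_{\sigma\in\Sigma}\bigl((\sigma\chop\any)\wedge\Phi[y:=\sigma(x)]\bigr)\enspace.
\]
Afterwards every predicate has a fixed truth value. Replace $\sfml P$ by the
disjunction of all letters if $P$ is true, and by $\mu X.X$ otherwise.
Beki\'c's principle converts between the resulting terms and systems.\qed

\medskip
By adding variables we may assume that each right-hand side of a system is a
letter or a single operator applied to variables.

\subsection{Proof of Lemma~\ref{lem:rec}}

Take a system without contexts for $\Psi$ over $\{\sigma\}$, and let $T(n)$ be
the set of variables that hold on $\sigma^n$. Its operators refer only to
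subintervals. Hence, for $n\ge2$, the set $T(n)$ is the least solution of
Boolean equations that are determined by the constant $T(1)$ and by
\begin{align*}
U(n)&=\{(T(i),T(j))\mid i,j\ge1,\ i+j=n\}\enspace,\\
U'(n)&=\{(T(i),T(j))\mid i,j\ge2,\ i+j=n+1\}\enspace.
\end{align*}
The first set accounts for concatenation and the second for chop. A chop with a
part of length one involves only $T(1)$ and the unknown $T(n)$.

Let $t(n)=(\beta_n,T(n),T(n+1))$, where the bit $\beta_n$ is set iff $n=1$. It
suffices to show that $W(n)$ determines $t(n)$. The set $W(n)$ is empty iff
$n=1$. For $n\ge2$ it has exactly one pair whose first member has the bit set,
namely $(t(1),t(n-1))$. This gives $T(n)$. Moreover, with $i,j\ge1$,
\begin{align*}
U(n+1)&=\{(T(1),T(n))\}\cup\{(T(i+1),T(j))\mid i+j=n\}\enspace,\\
U'(n+1)&=\{(T(i+1),T(j+1))\mid i+j=n\}\enspace.
\end{align*}
Both sets can be read off $W(n)$, and they give $T(n+1)$.

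Every Boolean grammar has an equivalent one in binary normal
form~\cite{Okh04}. In that form, the rules that generate non-empty words are
$X\to a$ and rules that are conjunctions of conditions $YZ$, $\neg YZ$, and
$\neg\varepsilon$, at least one of them of the form $YZ$. So the set $t(n)$ of
nonterminals that generate $a^n$ is a function of $W(n)$.\qed

\subsection{Proof of Proposition~\ref{prop:log}}

Let $\Gamma$ be the finite set of transitions of $\mathcal M$. A transition
records its source state, the top of each stack (possibly ``empty''), the
answer if the source is a query state, and the resulting actions and target
state. Let $\alpha_1\alpha_2\cdots$ be the run. Let
$\mathit{out}:\Gamma^*\to\Delta^*$ be the morphism that maps a transition to
the letter it logs, or to the empty word. For $\gamma\in\Gamma$, let
$\mathit{Next}_\gamma$ be the set of $z\in\Gamma^+$ such that
\begin{enumerate}
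\item the target of the last letter of $z$ is the source of $\gamma$;
\item for each stack, the actions of $z$ leave the top that $\gamma$ records;
\item if $\gamma$ records the answer $b$, then $\mathit{out}(z)\in L_b$.
\end{enumerate}
By determinism, for all $n\ge1$,
\begin{equation}\label{eq:next}
\alpha_1\cdots\alpha_n\in\mathit{Next}_\gamma\iff\gamma=\alpha_{n+1}\enspace.
\end{equation}

Condition~1 is regular. Condition~2 is context-free for each stack, since a
pushdown automaton can replay that stack. For Condition~3, replace every letter
$d$ in a system for $L_b$ by the regular language $\mathit{out}^{-1}(d)$. This
defines $\mathit{out}^{-1}(L_b)$: as $\mathit{out}$ maps letters to words of
length at most one, its inverse commutes with concatenation, as well as with
intersection and arbitrary unions. So $\mathit{Next}_\gamma$ is conjunctive.

Take one system over $\Gamma$, using only $\wedge,\vee,\cdot$, with a variable
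$Z_\gamma$ for each $\mathit{Next}_\gamma$. Replace each letter $\gamma$ by a
new variable $T_\gamma$ with the equation
\[
T_\gamma=a\wedge\pre(Z_\gamma\cdot a)\enspace.
\]
For $\gamma=\alpha_1$ add the disjunct $a\wedge\pre a$.

The variable $T_\gamma$ holds only on intervals $[i,i]$. We show by induction
on $i$ that it holds there iff $\gamma=\alpha_i$. For $i=1$ only the added
disjunct can hold. Let $i>1$. The variables of the original system form the
least solution of their own equations for the given values of the $T_\gamma$,
and these equations refer only to subintervals. By the induction hypothesis,
$Z_\gamma$ therefore holds on $[1,i-1]$ iff
$\alpha_1\cdots\alpha_{i-1}\in\mathit{Next}_\gamma$. Now apply~\eqref{eq:next}.

The required language is the disjunction of $T_\gamma\vee a^+\cdot T_\gamma$
over all $\gamma$ with an accepting target. In~\cite{BO14} the left context
does not overlap the current substring. In that notation the new equations are
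the rules $T_\gamma\to a\,\&\,\pre Z_\gamma$ and
$T_{\alpha_1}\to a\,\&\,\pre\varepsilon$, and all other equations are rules of
a conjunctive grammar.\qed

\subsection{Proof of Proposition~\ref{prop:reg}}

\paragraph{Sessions.}
Write $\overline p$ for the binary numeral of $p$ and $\widetilde p$ for its
mirror image. The log is a sequence of sessions of the form
\[
\$\ \mathit{row}_z\cdots\mathit{row}_2\,\mathit{row}_1\ \#\
\mathit{col}_1\,\qm^*\,\mathit{col}_2\,\qm^*\cdots\mathit{col}_C\,\qm^*\enspace,
\]
where
\[
\mathit{row}_p=[\,o,\overline q,\overline{q'},\widetilde{p-1}\,]\enspace,\qquad
\mathit{col}_c=\langle\,\widetilde{c-1},\overline{c'},\overline{c''},d\,\rangle\enspace.
\]
Brackets, commas, and the tags
$o\in\{\op{in},\op{nand},\op{left},\op{right}\}$ are letters. We call
$q,q',c',c''$ \emph{pointers} and the mirrored numerals \emph{labels}. We have
$1\le q,q'<p$ unless $o=\op{in}$, and $1\le c',c''<c$ unless $c=1$. Define bits
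$V(p,c)$ by $V(p,1)=0$ and, for $c\ge2$,
\[
V(p,c)=\begin{cases}
\text{bit $p$ of $d$, or $0$ if $|d|<p$}&\text{if }o=\op{in}\\
\neg(V(q,c)\wedge V(q',c))&\text{if }o=\op{nand}\\
V(q,c')&\text{if }o=\op{left}\\
V(q,c'')&\text{if }o=\op{right}\enspace.
\end{cases}
\]
Let $I(p,c)$ be the factor from the start of $\mathit{row}_p$ to the end of
$\mathit{col}_c$.

\paragraph{The Languages $L_0$ and $L_1$.}
Let $\mathit{Row}$ and $\mathit{Col}$ be the regular languages of words that
have the shape of a row and of a column. Put
\[
\mathit{First}=\mathit{Row}^+\,\#\,\mathit{Col}\enspace,\qquad
\mathit{Cell}=\mathit{First}\,(\qm^*\mathit{Col})^*\enspace.
\]
Let $\mathit{Cell}_o$ consist of the words of
$\mathit{Cell}\setminus\mathit{First}$ whose leftmost row has tag $o$. The
factors of a session that lie in $\mathit{Cell}$ are exactly the $I(p,c)$. We
also use these languages, for $k\in\{1,2\}$ and $b\in\{0,1\}$:
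\begin{itemize}
\item $J_k\subseteq\mathit{Row}^+$: the $k$-th pointer of the leftmost row is
  the mirror image of the label of the rightmost row;
\item $H_k\subseteq(\qm^*\mathit{Col})^+$: the label of the leftmost column is
  the mirror image of the $k$-th pointer of the rightmost column;
\item $\mathit{In}_b\subseteq\mathit{Cell}$: if the word has $p$ rows, then bit
  $p$ of the string $d$ in its rightmost column, padded with zeros, is $b$.
\end{itemize}
Each needs one comparison on a stack, so they are context-free. The system is
\begin{align*}
V_0&=\mathit{First}\vee G_0\vee
  (\mathit{Cell}_{\op{nand}}\wedge J_1\cdot V_1\wedge J_2\cdot V_1)\\
V_1&=G_1\vee\bigl(\mathit{Cell}_{\op{nand}}\wedge(J_1\cdot V_0\vee J_2\cdot V_0)\bigr)\\
G_b&=(\mathit{Cell}_{\op{in}}\wedge\mathit{In}_b)
  \vee(\mathit{Cell}_{\op{left}}\wedge J_1\cdot V_b\cdot H_1)
  \vee(\mathit{Cell}_{\op{right}}\wedge J_1\cdot V_b\cdot H_2)\\
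O_b&=V_b\cdot\qm\;\vee\;\mathit{Row}\cdot O_b\cdot\qm\\
L_b&=(\Delta^*\$)\cdot O_b\enspace.
\end{align*}

Clearly $V_b\subseteq\mathit{Cell}$. So when $I(p,c)$ is split as required by
the first three equations, the factor in $V_0$ or $V_1$ is some $I(p_1,c_1)$.
The part to its left is $\mathit{row}_p\cdots\mathit{row}_{p_1+1}$, whose
rightmost label is $\widetilde{p_1}$. This part lies in $J_1$ iff $p_1=q$, and
in $J_2$ iff $p_1=q'$. Likewise the part to its right lies in $H_1$ iff
$c_1=c'$, and in $H_2$ iff $c_1=c''$. Induction on $p$ now gives
\[
I(p,c)\in V_b\iff V(p,c)=b\enspace.
\]
Further, $O_b=\bigcup_{k\ge1}\mathit{Row}^{k-1}\,V_b\,\qm^k$, and no word of
$O_b$ contains $\$$. So a log whose last session ends in
$\mathit{col}_C\,\qm^k$, with $1\le k\le z$, lies in $L_b$ iff
$V(z-k+1,C)=b$.

\paragraph{The Rows.}
To open a session, the machine prepares the following rows. Rows $1,\dots,w$
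have tag $\op{in}$ and form \emph{layer} $0$. For $\ell=1,\dots,D$ there follow
$w$ rows $\op{left}$ and $w$ rows $\op{right}$ that point to layer $\ell-1$,
and then a copy of the circuit. The three arguments of this copy are the
$\op{in}$ rows and these $\op{left}$ and $\op{right}$ rows. Its outputs form
layer $\ell$. Finally, $2w$ rows copy layer $D$ by double negation, so that its
$k$-th bit is in row $z-k+1$.

There are $O(Ds)$ rows, and their pointers are obtained by adding offsets to
those of the circuit. The machine builds them on a tape, logs them in reverse
order, and logs $\mathit{col}_1$. This takes $Ds(\log Ds)^{O(1)}$ steps. To
create register $c$ it logs $\mathit{col}_c$.

Let $x_\ell(c)$ be the contents of layer $\ell$ in column $c$. Then
$x_\ell(1)=0^w$, and for $c\ge2$ and $\ell\ge1$,
\[
x_\ell(c)=F(d\,0^{w-|d|},x_{\ell-1}(c'),x_{\ell-1}(c''))\enspace.
\]
By induction, $x_\ell(c)=\mathrm{val}(c)$ whenever $\ell$ is at least the depth
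of $c$. To read the next bit, the machine logs $\qm$ and queries. It makes no
other queries, so every query has exactly one answer.\qed

\subsection{Proof of Lemma~\ref{lem:ops}}

Arrays and patches have $O(B\log r)$ bits, and the table of $f$ has at most $r$
entries. So all arguments and results fit into $w$ bits when $r$ is large. We
first show that one multitape Turing machine performs every operation in
$Br^{O(1)}$ steps. Only $\op{conv}_\delta$, $\op{solve}$, and $\op{init}$ need
more than a scan with counters.

Two $k$-bit integers can be multiplied in $O(k\log k\log\log k)$
steps~\cite{SS71}. The convolution of two bit vectors of length $k\le B$ is one
product of integers in which each entry occupies $O(\log B)$ bits, so it takes
$kr^{O(1)}$ steps. The operation $\op{conv}_\delta$ needs one such convolution
for each pair in $Q\times Q$.

For $\op{solve}$ we follow~\cite{FS74,OR12}. We have
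\[
t_u[k]=f\Bigl(E_u[k]\cup\bigcup_{0\le j<k}
\bigl\{(t_u[j],t_0[k-j]),\,(t_0[k-j],t_u[j])\bigr\}\Bigr)\enspace.
\]
Keep an accumulator for each offset $k$, initially $E_u[k]$. As $B$ is a power
of two, we can recurse on dyadic intervals $I$ of offsets. On entry to $I$, its
accumulators contain the terms for all $j<\min I$. If $|I|=1$, apply $f$.
Otherwise process the left half, add its terms to the accumulators of the right
half, and process the right half. The middle step takes $|Q|^2$ convolutions of
length $|I|$ with a prefix of $t_0$. Subarrays are passed on a stack. Each of
the $O(\log B)$ levels of recursion costs $Br^{O(1)}$ steps.

For $\op{init}$, start with block length $1$ and the array $[\bot]$. For any
block length, $\op{solve}(t_0,\op{conv}_1(t_0,t_0))$ is block $1$, and
appending it doubles the length. Repeat until the length is $B$.

By~\cite{PF79}, $T$ steps of a multitape machine can be simulated in
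$O(T\log T)$ steps by a machine whose head movements do not depend on the
contents of the input. Run that machine on a dummy input, keep wire numbers
alongside the tape cells, and print a circuit of constant size for each step.
For $T=Br^{O(1)}$ this takes $Br^{O(1)}$ steps. The values of the circuit on
malformed arguments are irrelevant.\qed

\subsection{Proof of Lemma~\ref{lem:levels}}

For Part~1, choose for each of the at most $|Q|^2$ pairs in $E_u[k]$ one term
of~\eqref{eq:E} that contributes it. A term is omitted for at most two levels.
For all levels but at most $2|Q|^2$, every chosen term is present, and then
$E_u^h[k]=E_u[k]$.

For Part~2, the highest position at which $v$ and $u$ differ is neither $r$ nor
$h$. It is not deleted, so it still decides the comparison.\qed

\subsection{Proof of Proposition~\ref{prop:speed}}\label{app:speed}

\paragraph{Values.}
We have $E_u^h\subseteq E_u$ entrywise. So the union of $E_u^h$ with the loaded
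patch is $E_u$. By~\eqref{eq:E} and induction, both $Y_u$ and $X_u$ hold $t_u$,
provided that every register that is read has depth at most $D$.

\paragraph{Depth.}
Let $\lambda=\log m+4$. The operations $\op{init}$ and $\op{load}$ take
register $1$ as both operands, so their results have depth $1$. Any other
register created for block $u$ is obtained from these, and from registers
$X_v,Y_v$ with $v<u$, by one convolution, at most $\log m+1$ layers of unions,
and at most two more operations. This adds at most $\lambda$ to the depth.

Let $D_e=1+e\lambda K^{r-1}$. We claim that $X_0$ and all final registers of
the epochs before $e$ have depth at most $D_e$. This is true for $e=0$. Let $h$
be the level chosen in epoch $e$. Besides its patch, a final register $X_u$ of
this epoch uses only $X_0$, final registers of earlier epochs, and registers
$X_v$ of the same epoch with $v<u$ and $\lev(v,u)\ne h$. By
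Lemma~\ref{lem:levels}(2) and induction on the rank, its depth is at most
\[
D_e+\lambda(\mathrm{rk}_h(u)+1)\le D_{e+1}\enspace.
\]
This proves the claim.

An epoch has $K^r$ blocks. So the drafts of epoch $e$, and the patches and
sizes computed from them, have depth at most $D_e+\lambda K^r$. Since
$D_K=1+\lambda K^r$, we can open the session with
\[
D=2\lambda K^r+2=O(r^2m/K)\enspace.
\]

\paragraph{Time.}
By Lemma~\ref{lem:ops} and Prop.~\ref{prop:reg}, constructing the circuit and
opening the session take
\[
DBr^{O(1)}=Nr^{O(1)}/2^r=o(N)
\]
steps. They take at least $B$ steps, because at least $w$ rows are logged.

Next consider the patches. An epoch covers $N/K$ numbers. By
Lemma~\ref{lem:levels}(1), its patches for all $r$ levels together have at most
$2|Q|^2N/K$ entries. As $|Q|^2\le\log r$, their total length is
\[
O\Bigl(r\cdot\frac{N}{Kr}+\frac{|Q|^2N}{K}\log r\Bigr)
=O\Bigl(\frac NK\log^2r\Bigr)\enspace.
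\]
The chosen level accounts for at most a fraction $1/r$ of this. Only its
patches are read. Reading a patch up to its end marker, storing it, and logging
it take time linear in its length. Over all $K$ epochs this gives
$O(N(\log r)^2/r)=o(N)$ steps.

The remaining work is to create $O(rm^2)$ registers with $r^{O(1)}$ bits of
other data each, to keep a table of their numbers, and to read, add, and
compare sizes of $O(\log N)$ bits. For any fixed $\kappa$ we have
$\log N\le m$ when $r$ is large. So this work is bounded by a polynomial in $m$
whose degree does not depend on $\kappa$. We fix $\kappa$ to be at least that
degree. The work is then $O(B)=o(N)$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

Fix an encoding of recurrences by natural numbers that can be decoded in
polynomial time. For $r=2^s$, let $\mathcal R_r$ be the recurrence whose code
is the number of trailing zeros in the binary numeral of $s$. If this is not a
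code, or if the recurrence violates $|Q|^2\le\log r$, take a fixed recurrence
with $|Q|=1$ instead. Up to renaming of $Q$, every recurrence equals
$\mathcal R_r$ for infinitely many $r$. Write $B_r,N_r$ for the parameters that
belong to $r$.

The log machine $\mathcal M$ has a flag in its finite control and is accepting
iff the flag is set. It performs one stage for each sufficiently large power of
two $r$, in increasing order. In stage $r$ it clears its work tapes, computes
$\mathcal R_r$, and runs the procedure of Prop.~\ref{prop:speed}. In the last
step of the stage it sets the flag if $N_r-1\notin S(\mathcal R_r)$, and clears
it otherwise. No other step changes the flag.

Stage $r$ takes $o(N_r)$ steps, and $N_{2r}\ge2N_r$. So all stages up to $r$
together take $o(N_r)$ steps, and for large $r$ stage $r$ ends before step
$N_r-1$. The next stage ends after that step, because it lasts at least
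\[
B_{2r}=2^{2\kappa r(2r+1)}>2^{(\kappa+1)r(r+1)}=N_r
\]
steps. Hence, for all large powers of two $r$,
\[
N_r-1\in S(\mathcal M)\iff N_r-1\notin S(\mathcal R_r)\enspace.
\]
Thus $S(\mathcal M)$ differs from every set $S(\mathcal R)$ in infinitely many
numbers.

Prop.~\ref{prop:log} gives a system and a grammar with left contexts for
$L=\{a^n\mid n\in S(\mathcal M)\}$. Turn the system into a term by
Lemma~\ref{lem:systems} and replace $a$ by $\top$ to obtain $\Phi$. Both parts
now follow from Lemma~\ref{lem:rec}. For the last assertion, note that a
conjunctive grammar is both a Boolean grammar and a grammar with contexts.\qed

\section{Further Proofs}

\subsection{Proof of Theorem~\ref{thm:data}}

Consider $p$-tuples of subsets of $\{1,\dots,n\}$. A tuple is \emph{disjoint}
if no element lies in all its components. A \emph{cylinder intersection} is a
set of tuples defined by a conjunction of conditions, each of which ignores at
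least one component. Sherstov~\cite{She16} proved that $p$-party disjointness
has nondeterministic number-on-the-forehead communication complexity
$\Omega((n/4^p)^{1/4})$. So, for fixed $p\ge2$, the set of disjoint tuples is
not a union of fewer than $2^{\Omega(n^{1/4})}$ cylinder intersections.

Suppose that a plain formula $\Psi$ with $q$ observation quantifiers is
equivalent to $\Phi_C$, and let $k=q+1$. For
$S_1,\dots,S_k,S\subseteq\{1,\dots,n\}$ consider the trace of length
$z=k+n+1$ whose states $(\mathtt{res},\mathtt{set})$ are
\[
(0,S_1)\cdots(0,S_k)\ (1,\emptyset)\cdots(n,\emptyset)\ (0,S)\enspace.
\]
It satisfies $\Phi_C$ iff $S\subseteq S_1\cup\dots\cup S_k$. This says that $S$
and the complements of $S_1,\dots,S_k$ form a disjoint $(k+1)$-tuple.

An \emph{item} $(\Psi',i,j,\eta)$ consists of an occurrence of a subformula, an
interval, and a map $\eta$ that gives, for each observation quantifier
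enclosing $\Psi'$, the position it observed. The semantic clauses are
derivation rules for items, where a fixed point and its recursion variable have
the body of the fixed point as premise. All fixed points are least, so the
trace satisfies $\Psi$ iff $(\Psi,1,z,\emptyset)$ is derivable. Whether an item
is derivable depends only on the states in $[i,j]$ and in the range of $\eta$.

Call an item \emph{central} if $i\le k$, $j=z$, and the range of $\eta$ lies in
$\{1,\dots,k\}$. The number of central items does not depend on $n$. A rule
instance with a central conclusion has no side condition on data, because
predicates are tested only when $i=j$. Its premises again have all their
observations in $\{1,\dots,k\}$, because $\mho$ observes position $i$. So a
premise that is not central is of one of two kinds:
\begin{itemize}
\item It ends before $z$. Then its derivability does not depend on $S$.
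\item It starts after $k$. Its at most $q$ observations miss some position
  $l\le k$, and its derivability does not depend on $S_l$.
\end{itemize}

A \emph{certificate} is a sequence of rule instances with distinct central
conclusions that ends in $(\Psi,1,z,\emptyset)$, and in which every central
premise is an earlier conclusion. There are $O(n)$ instances for each
conclusion, so there are $n^{O(1)}$ certificates. The trace satisfies $\Psi$
iff, for some certificate, all non-central premises are derivable. For a fixed
certificate this condition defines a cylinder intersection. So the disjoint
tuples are a union of $n^{O(1)}$ cylinder intersections, a contradiction.\qed

\subsection{Proof of Theorem~\ref{thm:post}}

In the problem \emph{4-OV} one is given four lists of $n$ vectors in
$\{0,1\}^d$ and asks for one vector from each list such that their
coordinatewise product is zero. SETH fails if, for every constant $C$, the
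instances with $d\le C\log n$ can be solved in time $O(n^{3.9})$ on a random
access machine. This is the reduction of Williams~\cite{Wil05} with four lists:
sparsify the formula~\cite{IPZ01}, split its variables into four equal parts,
and map each assignment of a part to the vector of the clauses that it does not
satisfy.

\paragraph{The Formula.}
Name the four states $0,1,\#,\$$, and let $\Sigma$ be their set. Each is
defined by a formula $\obs xy\sfml{P(y)}$. Let $\mathit{Bit}=0\vee1$, and let
$Z$ be the context-free language
$\bigcup_{k\ge0}\mathit{Bit}^{k+1}\,\#\,\Sigma^*\,0\,\mathit{Bit}^k$. Our
formula is $(\Sigma^*\#)\cdot X\cdot(\#\Sigma^*)$, where
\[
X=(\#\Sigma^*\$\Sigma^*\#)\;\vee\;
\bigl(0\vee(\mathit{Bit}\wedge\post Z)\bigr)\cdot X\cdot\mathit{Bit}\;\vee\;
\mathit{Bit}\cdot X\cdot0\enspace.
\]
Let $a_1,\dots,a_n$ and $b_1,\dots,b_n$ be the first two lists, with $d\ge1$.
Writing $b^R$ for the mirror image of $b$, put
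\[
\pi=\#a_1\#\cdots\#a_n\#\,\$\,\#b_1^R\#\cdots\#b_n^R\#\enspace.
\]
Consider a trace $\pi c$ with $c\in\{0,1\}^d$. At the position of $a_i[k]$, the
formula $\post Z$ holds iff $c[k]=0$. The recursion in $X$ pairs $a_i[k]$ with
$b_j[k]$. So $\pi c$ satisfies the formula iff the product of $a_i$, $b_j$, and
$c$ is zero for some $i,j$. To solve 4-OV it suffices to evaluate the formula
for the $n^2$ products $c$ of vectors from the last two lists.

\paragraph{The Algorithm.}
Suppose that an equivalent formula without $\post$ exists, and take a system
for it by Lemma~\ref{lem:systems}. Let $T(i,j)$ be the set of variables that
hold on $[i,j]$. It depends only on the first $j$ letters. Let
$\ell=|\pi|=\Theta(nd)$. The entries with $j\le\ell$ are common to all $c$.
They are the least model of $O(\ell^3)$ Horn clauses, which we compute once in
time $O(\ell^3)$.

The remaining $d$ columns $j$ are computed in increasing order. The entry
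$T(i,j)$ depends on earlier columns, on the entries $T(i',j)$ with $i'\ge i$,
and, only if $i=j$, on $T(1,j)$ through $\pre$. For this last dependency we use
a tentative value, initially $\emptyset$. A \emph{round} computes the least
values of $T(j,j),\dots,T(1,j)$ in this order and then updates the tentative
value. By monotonicity, a constant number of rounds reaches the least solution.

Within a round, $T(i,j)$ is found in constant time once we know the sets
\[
\{(T(i,l),T(l+1,j))\mid i\le l<j\}\quad\text{and}\quad
\{(T(i,l),T(l,j))\mid i<l<j\}\enspace.
\]
We collect the $O(d)$ pairs with $l\ge\ell$ directly. In all other pairs the
first component does not depend on $c$. As in~\cite{Val75}, we collect these by
matrix multiplication, treating $\ell$ vectors $c$ at once. Recurse on the
indices $i\le\ell$: process the larger half, add its pairs to the sets of the
smaller half, and process the smaller half. For halves of size $s$, the middle
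step is a constant number of Boolean products of an $s\times s$ matrix with an
$s\times\ell$ matrix. By~\cite{Str69} it takes time $O(\ell s^{1.81})$. Summing
over the recursion, a round takes time $O(\ell^{2.81}+d\ell^2)$.

There are $O(n)$ batches of $\ell$ vectors. For $d=O(\log n)$ the total time is
\[
O\bigl(\ell^3+nd\,(\ell^{2.81}+d\ell^2)\bigr)=O(n^{3.9})\enspace,
\]
which contradicts SETH.\qed

\end{document}
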